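# A Short Proof of the Condition Number Formulas for the Moore-Penrose Inverse and Least Squares Problems of Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the formulas of Cucker, Diao and Wei for the normwise, mixed and componentwise condition numbers of $A^\dagger$ and of $x=A^\dagger b\neq0$, where $A$ is real and of full rank. The proof writes the derivative of $A^\dagger$ as one product of three matrices, as for the inverse of a square matrix. This product also yields a closed form for the spectral condition number of $A^\dagger$.

**Outline**

- Introduction
- Preliminaries
- Moore-Penrose inverse
- Linear least squares problems
- Full row rank and underdetermined systems
- Examples and comparisons with previous work

## 1. Introduction

### General considerations

In the theory of Rice [13], the condition number of a differentiable problem is a norm of its derivative. For the inversion of a square matrix this norm is easy to find, because the derivative is the single product $-A^{-1}EA^{-1}$. One bounds the three factors and then chooses $E$ to make the bounds exact.

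For a rectangular matrix the derivative has a second term, which contains $E^{\mathrm T}$. Cucker, Diao and Wei [4, 18] obtained exact condition numbers in this setting, both normwise and in the mixed and componentwise senses of Gohberg and Koltracht [8]. We observe that the two terms can be merged into one product whose middle factor is no larger than $E$ in the relevant norms. The argument for square matrices then applies.

### Main definitions and results

Absolute values, inequalities and quotients of vectors and matrices are taken entrywise. As in [18], an entry with zero denominator counts as $0$. We write $\|\ \|_2$, $\|\ \|_F$ and $\|\ \|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry.

**Definition 1.1** *Let $F$ be a map between finite-dimensional real spaces, defined near $a$. Let $\nu$ be a norm on a nonzero subspace of admissible perturbations, and let $\mu$ be a seminorm on the output space. The associated condition number is*

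$$
\lim_{\varepsilon\to0}\ \sup_{0<\nu(h)\le\varepsilon}\frac{\mu\big(F(a+h)-F(a)\big)}{\varepsilon}.\tag{1}
$$

The constraint $|h|\le\varepsilon|a|$ is of this kind. The admissible $h$ are those that vanish wherever $a$ does, and $\nu(h)=\|h/a\|_\infty$.

For a full rank matrix $A$, put $\Delta=(A+E)^\dagger-A^\dagger$. The four condition numbers of the Moore-Penrose inverse correspond to the following choices.

$$
\begin{array}{lll}
 & \text{constraint} & \text{output error}\\
\kappa_2^\dagger(A)\quad & \|E\|_2\le\varepsilon\|A\|_2\quad & \|\Delta\|_2/\|A^\dagger\|_2\\
\kappa_F^\dagger(A) & \|E\|_F\le\varepsilon\|A\|_F & \|\Delta\|_F/\|A^\dagger\|_F\\
m^\dagger(A) & |E|\le\varepsilon|A| & \|\Delta\|_{\max}/\|A^\dagger\|_{\max}\\
c^\dagger(A) & |E|\le\varepsilon|A| & \|\Delta/A^\dagger\|_{\max}
\end{array}
$$

For these four, [18] divides by $\nu(h)$ in (1) instead of $\varepsilon$. Lemma 2.1 shows that the value is the same. The least squares analogues are defined in Section 4.

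The main results of [18] are its Theorems 4.1 and 5.3. We prove them in full as Theorems 3.1 and 4.2, with one misplaced radical sign corrected (Remark 1). The complete argument consists of Lemmas 2.1 and 2.2 and the proofs of those two theorems. It uses no result from perturbation theory.

The other statements are consequences. Among them, Proposition 3.3 evaluates $\kappa_2^\dagger(A)$, which [18] makes explicit only up to a factor $\sqrt2$.

## 2. Preliminaries

### Kronecker products

The operator $\mathsf{vec}$ stacks the columns of a matrix, and $\Pi$ is the permutation matrix with $\Pi\,\mathsf{vec}(E)=\mathsf{vec}(E^{\mathrm T})$ for $E\in\mathbb R^{m\times n}$. Kronecker products serve only to put the answers in the notation of [18], through the standard rule

$$
\mathsf{vec}(XYZ)=(Z^{\mathrm T}\otimes X)\,\mathsf{vec}(Y).\tag{2}
$$

### Singular vectors and the Moore-Penrose inverse

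Until Section 5, $A\in\mathbb R^{m\times n}$ has rank $n$. Put

$$
C=(A^{\mathrm T}A)^{-1},\qquad A^\dagger=CA^{\mathrm T},\qquad P=AA^\dagger,\qquad Q=I-P,\qquad \alpha=\|A^\dagger\|_2 .
$$

Then $P$ and $Q$ are the orthogonal projections onto the range $\mathcal R(A)$ and its orthogonal complement. Also $A^\dagger P=A^\dagger$ and $A^\dagger A^{\dagger\mathrm T}=C$. Fix unit singular vectors $u,v$ of $A^\dagger$ with

$$
A^\dagger u=\alpha v,\qquad v^{\mathrm T}A^\dagger=\alpha u^{\mathrm T}.
$$

Since $\alpha u=ACv$, we have $Qu=0$. We also use the *split norm* of [18],

$$
\|E\|_S=\big(\|PE\|_2^2+\|QE\|_2^2\big)^{1/2}\ \le\ \big(\|PE\|_F^2+\|QE\|_F^2\big)^{1/2}=\|E\|_F .\tag{3}
$$

### Condition numbers and differentiability

The first lemma is classical [8, 13]. We include its proof.

**Lemma 2.1** *Let $F$ have derivative $J$ at $a$.*

(a) *The limit (1) equals $\max_{\nu(h)\le1}\mu(Jh)$. The same holds with denominator $\nu(h)$ in place of $\varepsilon$.*

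(b) *If the constraint is $|h|\le\varepsilon|a|$ and $\mu(z)=\max_k w_k|z_k|$ with all $w_k\ge0$, this value is $\mu(|J||a|)$.*

*Proof.* (a) We have $\mu(F(a+h)-F(a))=\mu(Jh)+o(\nu(h))$. The remainder contributes $o(1)$ to either supremum, and $\mu(Jh)$ is homogeneous in $h$.

(b) If $|h|\le|a|$, then $|Jh|\le|J||a|$. Equality holds in any chosen row $k$ for $h_j=\operatorname{sign}(J_{kj})|a_j|$. □

The second lemma is the key step.

**Lemma 2.2** *The map $A\mapsto A^\dagger$ is differentiable at $A$, with derivative*

$$
L(E)=-A^\dagger EA^\dagger+CE^{\mathrm T}Q=A^\dagger\,\widehat E\,H,\tag{4}
$$

*where*

$$
\widehat E=\big[\,-PE,\ \ \alpha^{-1}(QEA^\dagger)^{\mathrm T}\,\big],\qquad H=\begin{bmatrix}A^\dagger\\ \alpha Q\end{bmatrix}.
$$

*The factors satisfy*

$$
\|\widehat E\|_F\le\|E\|_F,\qquad \|\widehat E\|_2\le\|E\|_S,\qquad \|H\|_2\le\alpha.\tag{5}
$$

*Proof.* The map $A\mapsto(A^{\mathrm T}A)^{-1}A^{\mathrm T}$ is rational, hence smooth on the open set $\det(A^{\mathrm T}A)\ne0$. Differentiating $A^{\mathrm T}AA^\dagger=A^{\mathrm T}$ gives

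$$
A^{\mathrm T}A\,L(E)=E^{\mathrm T}Q-A^{\mathrm T}EA^\dagger .
$$

Multiplication by $C$ gives the first form of (4). The second follows from $A^\dagger P=A^\dagger$, $A^\dagger A^{\dagger\mathrm T}=C$ and $Q^2=Q$.

Since $\|\alpha^{-1}A^\dagger\|_2=1$, the two blocks of $\widehat E$ have norms at most $\|PE\|$ and $\|QE\|$, in both the spectral and the Frobenius norm. Both norms satisfy $\|[X,Y]\|^2\le\|X\|^2+\|Y\|^2$, so (3) gives the first two bounds. Finally,

$$
\|Hz\|_2^2=\|A^\dagger Pz\|_2^2+\alpha^2\|Qz\|_2^2\le\alpha^2\|z\|_2^2 .\qquad\square
$$

## 3. Moore-Penrose inverse

Write $\|L\|_2=\max_{\|E\|_2\le1}\|L(E)\|_2$. This is the quantity denoted by $\|D\Phi(A)\|_2$ in [18].

**Theorem 3.1** ([18, Theorem 4.1]) *Let $A\in\mathbb R^{m\times n}$ have rank $n$, and put $M=A^{\dagger\mathrm T}\otimes A^\dagger-(Q\otimes C)\Pi$. Then*

(a) $\displaystyle \kappa_2^\dagger(A)=\frac{\|L\|_2\|A\|_2}{\|A^\dagger\|_2}$,

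(b) $\displaystyle \kappa_F^\dagger(A)=\frac{\|M\|_2\|A\|_F}{\|A^\dagger\|_F}=\frac{\|A^\dagger\|_2^2\|A\|_F}{\|A^\dagger\|_F}$,

(c) $\displaystyle m^\dagger(A)=\frac{\big\||M|\,\mathsf{vec}(|A|)\big\|_\infty}{\|\mathsf{vec}(A^\dagger)\|_\infty}$,

(d) $\displaystyle c^\dagger(A)=\left\|\frac{|M|\,\mathsf{vec}(|A|)}{\mathsf{vec}(A^\dagger)}\right\|_\infty$.

*Proof.* By (2) and (4), $\mathsf{vec}(L(E))=-M\,\mathsf{vec}(E)$. Lemma 2.1 therefore gives every assertion except $\|M\|_2=\alpha^2$. For this, (5) gives

$$
\|L(E)\|_F\le\|A^\dagger\|_2\,\|\widehat E\|_F\,\|H\|_2\le\alpha^2\|E\|_F,
$$

and the bound is attained because $L(uv^{\mathrm T})=-\alpha^2vu^{\mathrm T}$. □

**Corollary 3.2** ([18, Corollary 4.3]) *Under the same hypothesis, put $G=|A^\dagger||A||A^\dagger|+|C||A^{\mathrm T}||Q|$. Then*

$$
\alpha\|A\|_2\le\kappa_2^\dagger(A)\le\sqrt2\,\alpha\|A\|_2,\qquad m^\dagger(A)\le\frac{\|G\|_{\max}}{\|A^\dagger\|_{\max}},\qquad c^\dagger(A)\le\left\|\frac{G}{A^\dagger}\right\|_{\max}.
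$$

*Proof.* The choice $E=uv^{\mathrm T}$ shows that $\|L\|_2\ge\alpha^2$. By (5),

$$
\|L(E)\|_2\le\alpha^2\|E\|_S\le\sqrt2\,\alpha^2\|E\|_2.\tag{6}
$$

For the other two bounds, $|E|\le|A|$ implies $|L(E)|\le G$, and Lemma 2.1(a) applies. □

A closer look at the product (4) determines $\kappa_2^\dagger(A)$ exactly. The two main theorems do not depend on this result.

**Proposition 3.3** *Let $A\in\mathbb R^{m\times n}$ have rank $n$ and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. If $m=n$ or $n=1$, then $\kappa_2^\dagger(A)=\sigma_1/\sigma_n$. If $m>n\ge2$, then*

$$
\kappa_2^\dagger(A)=\sigma_1\sqrt{\sigma_n^{-2}+\sigma_{n-1}^{-2}} .
$$

*Proof.* Recall that $\alpha=1/\sigma_n$ and $\kappa_2^\dagger(A)=\sigma_1\|L\|_2/\alpha$. If $m=n$ or $n=1$, then $\|E\|_S=\|E\|_2$, so (6) and the lower bound before it give $\|L\|_2=\alpha^2$.

Let $m>n\ge2$, and take a singular value decomposition $A^\dagger=\sum_i\sigma_i^{-1}v_iu_i^{\mathrm T}$. For $\|E\|_2\le1$ put

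$$
N=EA^\dagger,\qquad T=\widehat EH=N^{\mathrm T}Q-PN .
$$

The columns of $N^{\mathrm T}$, and hence those of $T$, lie in $\mathcal R(A)$. Thus $\|T\|_2=\|T^{\mathrm T}p\|_2$ for some unit vector $p\in\mathcal R(A)$, and the two terms of $T^{\mathrm T}p=QNp-N^{\mathrm T}p$ are orthogonal.

Choose a unit vector $q\perp\mathcal R(A)$ with $\|QNp\|_2=q^{\mathrm T}Np$. This number is at most $\|N^{\mathrm T}q\|_2$, so

$$
\|T\|_2^2\le\|N^{\mathrm T}p\|_2^2+\|N^{\mathrm T}q\|_2^2=\sum_{i=1}^n\frac{t_i}{\sigma_i^2},\qquad t_i=(p^{\mathrm T}Ev_i)^2+(q^{\mathrm T}Ev_i)^2 .
$$

Here $0\le t_i\le\|Ev_i\|_2^2\le1$ and $\sum_it_i=\|E^{\mathrm T}p\|_2^2+\|E^{\mathrm T}q\|_2^2\le2$. Therefore

$$
\|T\|_2^2\le t_n\sigma_n^{-2}+(2-t_n)\sigma_{n-1}^{-2}\le\sigma_n^{-2}+\sigma_{n-1}^{-2}.
$$

Since $\|L(E)\|_2\le\alpha\|T\|_2$, this proves the upper bound.

For equality, take any unit vector $q\perp\mathcal R(A)$ and put $E=qv_n^{\mathrm T}-u_nv_{n-1}^{\mathrm T}$. Then $\|E\|_2=1$, and (4) gives

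$$
L(E)=\alpha\,v_n\big(\sigma_n^{-1}q+\sigma_{n-1}^{-1}u_{n-1}\big)^{\mathrm T},
$$

which has norm $\alpha(\sigma_n^{-2}+\sigma_{n-1}^{-2})^{1/2}$. □

## 4. Linear least squares problems

For $b\in\mathbb R^m$, the minimizer of $\|Az-b\|_2$ is $x=A^\dagger b$, and the residual is $r=b-Ax=Qb$. Relative errors require $x\ne0$, which we assume. Put $\Delta x=(A+E)^\dagger(b+f)-x$.

**Definition 4.1** *The least squares condition numbers of [18] are the instances of (1) given by the following choices.*

$$
\begin{array}{lll}
 & \text{constraint} & \text{output error}\\
\kappa_2^{\mathsf{ls}}(A,b)\quad & \|E\|_S\le\varepsilon\|A\|_2,\ \ \|f\|_2\le\varepsilon\|b\|_2\quad & \|\Delta x\|_2/\|x\|_2\\
\kappa_F^{\mathsf{ls}}(A,b) & \|E\|_F\le\varepsilon\|A\|_F,\ \ \|f\|_2\le\varepsilon\|b\|_2 & \|\Delta x\|_2/\|x\|_2\\
m^{\mathsf{ls}}(A,b) & |E|\le\varepsilon|A|,\ \ |f|\le\varepsilon|b| & \|\Delta x\|_\infty/\|x\|_\infty\\
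c^{\mathsf{ls}}(A,b) & |E|\le\varepsilon|A|,\ \ |f|\le\varepsilon|b| & \|\Delta x/x\|_\infty
\end{array}
$$

Note that $\kappa_2^{\mathsf{ls}}$ measures $E$ in the split norm (3), exactly as in [18].

**Theorem 4.2** ([18, Theorem 5.3]) *Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $x=A^\dagger b\ne0$, and put*

$$
K=x^{\mathrm T}\otimes A^\dagger-C\otimes r^{\mathrm T},\qquad g=|K|\,\mathsf{vec}(|A|)+|A^\dagger||b| .
$$

*Then, for $*\in\{2,F\}$,*

$$
\kappa_*^{\mathsf{ls}}(A,b)=\|A\|_*\|A^\dagger\|_2\left(1+\frac{\|A^\dagger\|_2^2\|r\|_2^2}{\|x\|_2^2}\right)^{1/2}+\frac{\|A^\dagger\|_2\|b\|_2}{\|x\|_2},\tag{7}
$$

*and*

$$
m^{\mathsf{ls}}(A,b)=\frac{\|g\|_\infty}{\|x\|_\infty},\qquad c^{\mathsf{ls}}(A,b)=\left\|\frac gx\right\|_\infty .\tag{8}
$$

*If $r=0$, the square root in (7) is $1$ and $g=|A^\dagger||A||x|+|A^\dagger||b|$.*

*Proof.* By (4) and the product rule, the derivative of $A^\dagger b$ in the direction $(E,f)$ is

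$$
\dot x=-A^\dagger Ex+CE^{\mathrm T}r+A^\dagger f=A^\dagger\big(\widehat EHb+f\big).
$$

Since $CE^{\mathrm T}r=\mathsf{vec}(r^{\mathrm T}EC)$, rule (2) turns the first form into $-K\,\mathsf{vec}(E)+A^\dagger f$. Lemma 2.1(b) gives (8). If $r=0$, then $|K|=|x|^{\mathrm T}\otimes|A^\dagger|$, and (2) gives the stated form of $g$.

For (7), put $\lambda=\|A\|_*$ and

$$
\rho=\|Hb\|_2=\big(\|x\|_2^2+\alpha^2\|r\|_2^2\big)^{1/2}.
$$

By (3), either normwise constraint with $\varepsilon=1$ implies $\|E\|_S\le\lambda$ and $\|f\|_2\le\|b\|_2$. The second form of $\dot x$ and (5) then give

$$
\|\dot x\|_2\le\alpha\big(\lambda\rho+\|b\|_2\big).
$$

To attain this bound, take

$$
E=\frac\lambda\rho\big(\alpha rv^{\mathrm T}-ux^{\mathrm T}\big),\qquad f=\|b\|_2\,u .\tag{9}
$$

The two terms of $E$ are $QE$ and $PE$. Each has rank at most one, so $\|E\|_S=\|E\|_F=\lambda$. Moreover,

$$
\widehat E=\frac\lambda\rho\,\big[ux^{\mathrm T},\ \alpha ur^{\mathrm T}\big]=\frac\lambda\rho\,u\,(Hb)^{\mathrm T},
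$$

so $\dot x=\alpha(\lambda\rho+\|b\|_2)v$. By Lemma 2.1(a), $\kappa_*^{\mathsf{ls}}(A,b)=\alpha(\lambda\rho+\|b\|_2)/\|x\|_2$, which is (7). □

**Remark 1** In the text of [18] used here, the radical in (7) also covers the last summand. This is a misprint, since it contradicts the case $r=0$ of the same theorem. For $A=b=[1]$ it would give $\sqrt2$, whereas $(1+\varepsilon)/(1-\varepsilon)=1+2\varepsilon+\mathcal O(\varepsilon^2)$, in agreement with (7).

**Corollary 4.3** ([18, Corollary 5.4]) *Under the same hypotheses, replacing $g$ in (8) by*

$$
|A^\dagger||A||x|+|C||A^{\mathrm T}||r|+|A^\dagger||b|
$$

*gives upper bounds for $m^{\mathsf{ls}}(A,b)$ and $c^{\mathsf{ls}}(A,b)$.*

*Proof.* This vector bounds $|\dot x|$ whenever $|E|\le|A|$ and $|f|\le|b|$. Apply Lemma 2.1(a). □

## 5. Full row rank and underdetermined systems

Now let $A\in\mathbb R^{m\times n}$ have rank $m$, and put $C'=(AA^{\mathrm T})^{-1}$ and $Q'=I-A^\dagger A$. The solution of $Az=b$ with least Euclidean norm is $x=A^\dagger b$. Its condition numbers $m^{\mathsf{min}}$ and $c^{\mathsf{min}}$ are defined by the last two rows of Definition 4.1.

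**Theorem 5.1** ([18, Theorems 6.1 and 6.3]) *Let $A\in\mathbb R^{m\times n}$ have rank $m$.*

(a) *The formulas of Theorem 3.1 hold with*

$$
L(E)=-A^\dagger EA^\dagger+Q'E^{\mathrm T}C',\qquad M=A^{\dagger\mathrm T}\otimes A^\dagger-(C'\otimes Q')\Pi .
$$

*Also $\kappa_2^\dagger(A)=\kappa_2^\dagger(A^{\mathrm T})$, which is bounded in Corollary 3.2 and evaluated in Proposition 3.3.*

(b) *If $b\ne0$, then $m^{\mathsf{min}}(A,b)$ and $c^{\mathsf{min}}(A,b)$ are given by the right-hand sides of (8), with*

$$
K=x^{\mathrm T}\otimes A^\dagger-Q'\otimes(x^{\mathrm T}A^\dagger).
$$

*Proof.* (a) Since $(A^{\mathrm T})^\dagger=A^{\dagger\mathrm T}$, the derivative is obtained by applying (4) to $A^{\mathrm T},E^{\mathrm T}$ and transposing. Its matrix is $-M$ by (2), so Lemma 2.1 applies. Transposition preserves the spectral and Frobenius norms. Hence $\|M\|_2=\|A^\dagger\|_2^2$ and $\kappa_2^\dagger(A)=\kappa_2^\dagger(A^{\mathrm T})$.

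(b) We have $C'b=A^{\dagger\mathrm T}x$, so $Q'E^{\mathrm T}C'b=\mathsf{vec}(x^{\mathrm T}A^\dagger EQ')$. By (2), $L(E)b+A^\dagger f=-K\,\mathsf{vec}(E)+A^\dagger f$. Apply Lemma 2.1(b). □

## 6. Examples and comparisons with previous work

### A brief account of earlier work

The first form of (4) is classical; see Golub and Pereyra [9] and Wedin [17]. The splitting of $E$ into $PE$ and $QE$, and the constant $\sqrt2$, belong to the perturbation theory of Wedin [17] and Stewart [16].

The nearest precedent we know for the product form is the augmented system, used by Björck [3] at Golub's suggestion. Differentiating the inverse of the augmented matrix gives

$$
L(E)=-\big[A^\dagger,\ -C\big]\begin{bmatrix}0&E\\E^{\mathrm T}&0\end{bmatrix}\begin{bmatrix}Q\\A^\dagger\end{bmatrix}.
$$

Here $E$ appears twice, so the middle factor has Frobenius norm $\sqrt2\|E\|_F$. In $\widehat E$, each of the orthogonal parts $PE$ and $QE$ appears once. This, with the scaling by $\alpha$, is why bounding the factors gives the exact constants.

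Geurts [7] found the first summand of (7) for the Frobenius norm. Gratton [10], Malyshev [12], and Diao and Wei [6] gave further Frobenius norm formulas. Grcar [11] approached least squares through the transposed Jacobian and norms of rank-two matrices, chiefly to estimate the condition number for the ordinary spectral norm. The matrix $E$ in (9) is a multiple of the one in his equation (4.12), evaluated at the last singular vector.

The choice of signs in Lemma 2.1(b) goes back to the work on square systems by Skeel [15], Rohn [14], and Gohberg and Koltracht [8]. Componentwise condition numbers for rectangular problems were also studied by Wei, Xu, Qiao and Diao [19]. Baboulin and Gratton [2] rederived (8), more generally for linear functions of $x$, by means of adjoints and duals of product norms; see also Diao, Liang and Qiao [5]. Ahmad and Khatun [1] treated parameterized matrices by combining a choice of signs with a quoted perturbation expansion. We claim no new idea for the componentwise step.

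### Comparison of the proofs

The tools listed in [18] include:

- the lemma of Gohberg and Koltracht, which is quoted;
- the rank criterion for continuity of $A^\dagger$;
- two perturbation inequalities for $A^\dagger$, which already contain the constants $1$ and $\sqrt2$;
- separate differentiation lemmas for $A^\dagger$ and $A^\dagger b$;
- several Kronecker identities, among them a commutation rule for $\Pi$.

Here the first item is proved in a few lines, and the others are replaced by Lemma 2.2 and rule (2). The sharp upper bounds for $\kappa_F^\dagger$, $\kappa_2^{\mathsf{ls}}$ and $\kappa_F^{\mathsf{ls}}$, as well as the $\sqrt2$ bound for $\kappa_2^\dagger$, all come from taking norms of the factors in (4). The square root in (7) is simply $\|Hb\|_2/\|x\|_2$. The one perturbation (9) serves for both norms, whether or not $r=0$. In contrast with [2, 5, 11], no adjoint or dual norm has to be computed.

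This comparison rests on the lemmas stated in [18] and the proofs in [1, 5, 11], with the method of [2] as presented in [5]. We have not had access to the proofs in the journal version [4] or in [6]. We have not found the factorization with the bounds (5), or Proposition 3.3, in the literature we consulted.

### An example

**Example 1** Let

$$
A=\begin{bmatrix}2&0\\0&1\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\-1&0\\0&1\end{bmatrix}.
$$

Corollary 3.2 places $\kappa_2^\dagger(A)$ between $2$ and $2\sqrt2$, and Proposition 3.3 gives $\sqrt5$. Direct calculation shows that

$$
(A+tE)^\dagger=\begin{bmatrix}1/2&0&0\\ t/2&1&t\end{bmatrix}+\mathcal O(t^2).
$$

Thus $\|L(E)\|_2=\sqrt5/2$. Since $\|E\|_2=1$ and $\|A\|_2/\|A^\dagger\|_2=2$, this direction attains the value $\sqrt5$.
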